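# On the Universality of the Regular Coderivative of the Normal-Cone Mapping and Its Consequences for Multiplier Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which cones occur as regular normal cones to the graph of the normal-cone mapping of a finite system of $C^2$ inequalities. Under metric subregularity we give an exact formula indexed by the extreme Lagrange multipliers. The main result says that, under this assumption and at points with a nonzero normal vector, these cones are up to linear isomorphism *precisely the closed convex semialgebraic cones that contain a line*. Each of them is realized by an intersection of ellipsoids that satisfies the Mangasarian–Fromovitz condition and has at most one weakly active constraint.

Consequently, there are mathematical programs with equilibrium constraints, with a projection onto such a set as the lower level, for which S-stationarity is not equivalent to any finite system of linear matrix inequalities in the gradient of the objective and auxiliary multipliers. If the parameter is confined to a polyhedron, three ellipsoids suffice for the same conclusion about B-stationarity. For rational quadratic data, deciding S-stationarity is complete for the universal theory of the reals. On the positive side, the regular normal cone has a second-order cone representation whenever there are at most two extreme multipliers.

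*Keywords:* regular coderivative; normal-cone mapping; metric subregularity; semialgebraic set; semidefinite representation; mathematical program with equilibrium constraints

---

**1. Introduction.** Stability criteria and optimality conditions for variational systems become usable once the generalized derivatives in them are expressed through the problem data. The central object in such computations is the normal-cone mapping $y\mapsto\hat N_\Gamma(y)$ of a set
$$\Gamma=\{y\in\mathbb R^m\mid q_i(y)\le0,\ i=1,\dots,l\}\tag{1}$$
with $C^2$ functions $q_i$.

Its graphical derivative is well understood. The formula of Rockafellar and Wets [21, Chapter 13] was extended beyond the Mangasarian–Fromovitz constraint qualification (MFCQ) by Gfrerer and Outrata [7]. Chieu and Hien [4] and Gfrerer and Ye [9] then showed that metric subregularity suffices.

Less is known about the regular coderivative, or equivalently about the cone
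$$\mathcal G:=\hat N_{\operatorname{gph}\hat N_\Gamma}(\bar y,\bar y^*).\tag{2}$$
This cone governs the sharpest first-order optimality conditions for mathematical programs with equilibrium constraints (MPECs). For polyhedral $\Gamma$ it equals $\bar K^\circ\times\bar K$, where $\bar K$ is the critical cone (Dontchev and Rockafellar [5]). Henrion et al. [12, 13] computed it under MFCQ and constant rank.

Gfrerer and Outrata [7, Theorem 2] obtained a general upper estimate. It is exact if no constraint is weakly active, or if the directional multiplier sets do not depend on the direction, but it can be strict [7, Example 3]. In all of these exact cases $\mathcal G$ is polyhedral, so stationarity is expressed by a linear system for finitely many multipliers. Later work has treated the limiting coderivative under 2-regularity (Gfrerer and Outrata [8]), estimates of regular normal cones (Benko and Gfrerer [2]), and directional optimality conditions under 2-nondegeneracy (Gfrerer and Ye [10]).

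We ask what $\mathcal G$ looks like in general, and whether some richer multiplier system describes it. In the first part of the paper we reduce the semi-infinite description of [7, Proposition 4] to an exact formula over the extreme multipliers (Theorem 1). This is a short step, and it shows that $\mathcal G$ is semialgebraic under metric subregularity.

The main result, Theorem 3, is the converse: *every closed convex semialgebraic cone that contains a line is linearly isomorphic to a cone* (2). The isomorphism concerns the whole cone; no section, projection or closure is taken. The set $\Gamma$ can be an intersection of ellipsoids satisfying MFCQ with at most one weakly active constraint. This number is optimal, because without weakly active constraints $\mathcal G$ is a subspace. The result is in the spirit of the universality theorem of Mnëv [17], and its proof uses resolution of singularities.

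The second part concerns the solution map
$$\tilde S(x)=\begin{cases}\{y\mid 0\in F(x,y)+\hat N_\Gamma(y)\}&\text{if }x\in C,\\ \emptyset&\text{otherwise,}\end{cases}\tag{3}$$
and the associated MPECs. Together with Scheiderer's counterexamples to the Helton–Nie conjecture [23], our constructions show that B-stationarity cannot in general be characterized by a finite linear or semidefinite multiplier rule, even with case distinctions. This happens already when the lower level is the Euclidean projection onto an intersection of ellipsoids.

Sections 2 and 3 collect the background and the auxiliary results. Section 4 is devoted to the cone (2) and Section 5 to the solution map. The consequences for MPECs are drawn in Section 6, and Section 7 lists what remains open.

We write $\Omega^\circ=\{u\mid u^Tv\le0\ \forall v\in\Omega\}$ for the polar of a set $\Omega$, and $\operatorname{ri}\Omega$, $\sigma_\Omega$ and $d(\cdot,\Omega)$ for its relative interior, support function and distance function. The closed unit ball is $\mathbb B$. Two cones are *isomorphic*, written $\cong$, if a linear bijection between their spans maps one onto the other. An *ellipsoid* is a set $\{q_i\le0\}$ with $q_i$ quadratic and strongly convex.

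**2. Background from variational analysis and convex algebraic geometry.** The tangent cone $T_\Omega(\bar z)$ consists of all limits of $(z_k-\bar z)/t_k$ with $z_k\in\Omega$ and $t_k\downarrow0$. The regular normal cone is $\hat N_\Omega(\bar z)=T_\Omega(\bar z)^\circ$. The regular coderivative of a multifunction $\Phi$ is
$$\hat D^*\Phi(\bar z,\bar w)(w)=\{w^*\mid(w^*,-w)\in\hat N_{\operatorname{gph}\Phi}(\bar z,\bar w)\}.$$
The mapping $M(y):=q(y)-\mathbb R^l_-$ is *metrically subregular* at $(\bar y,0)$ if $d(y,\Gamma)\le\kappa\,d(q(y),\mathbb R^l_-)$ for some $\kappa$ and all $y$ near $\bar y$. This property follows from MFCQ.

A set is *semialgebraic* if it is a finite Boolean combination of solution sets of polynomial inequalities. By the Tarski–Seidenberg theorem, linear images and polars of such sets are semialgebraic (Bochnak et al. [3]).

**Definition 1.** A *semidefinite representation* of a set $\Omega$ is an identity
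$$\Omega=\{z\mid\exists u:\ A(z,u)\succeq0\},$$
where $A$ is an affine mapping into the symmetric matrices. Its *order* is the order of these matrices. It has *block size* $k$ if $A$ is block diagonal with blocks of order at most $k$.

Block size two corresponds to second-order cone representations. Representability with a given block size is preserved by linear images, affine preimages, finite intersections and polars. For polars one restricts to the smallest face of the semidefinite cone containing the feasible matrices and applies conic duality; cf. Gouveia et al. [11]. The convex hull of finitely many representable sets is representable (Netzer and Sinn [18]).

Let $\Delta_d=\{\lambda\in\mathbb R^d_+\mid\sum_i\lambda_i\le1\}$, and let $\mathcal P_{d,k}$ be the cone of polynomials of degree at most $k$ that are nonnegative on $\Delta_d$. This cone is closed, convex and semialgebraic. We use the following known results.

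**Proposition 1.**

(a) (Scheiderer [23, Section 4]) *$\mathcal P_{2,6}$ has no semidefinite representation.*

(b) (Averkov [1]) *$\mathcal P_{1,2k}$ has no representation with block size $k$.*

(c) (Santana and Dey [22]) *The convex hull of the solutions of one quadratic equation in a polytope has a representation with block size two.*

(d) (Lee et al. [15]) *There is $\alpha>0$ such that, for large $n$, every representation of the cone of affine inequalities valid on $\{bb^T\mid b\in\{0,1\}^n\}$ has order at least $2^{n^\alpha}$.*

Parts (a) and (d) are the polar forms of statements about convex hulls in the cited papers.

**3. Notation and auxiliary results.** Fix $\bar y\in\Gamma$ and $\bar y^*\in\hat N_\Gamma(\bar y)$, and let $\bar I$ be the set of active indices. We put $H(\lambda):=\nabla^2(\lambda^Tq)(\bar y)$ and
$$\bar\Lambda:=\{\lambda\in\mathbb R^l_+\mid\nabla q(\bar y)^T\lambda=\bar y^*,\ \lambda_i=0\ (i\notin\bar I)\},$$
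$$\bar K:=T_\Gamma(\bar y)\cap\{\bar y^*\}^\perp,\qquad\bar\Lambda(v):=\operatorname*{arg\,max}_{\lambda\in\bar\Lambda}v^TH(\lambda)v.$$
The extreme points of $\bar\Lambda$ form a finite set $\mathcal E$, and $\mathcal R$ denotes the recession cone of $\bar\Lambda$. An index $i\in\bar I$ is *weakly active* if $\lambda_i=0$ for all $\lambda\in\bar\Lambda$. These indices form the set $\bar I^0$.

**Proposition 2.** *Let $M$ be metrically subregular at $(\bar y,0)$. Then*
$$\bar K=\{v\mid\nabla q_i(\bar y)v\le0\ (i\in\bar I),\ \bar y^{*T}v=0\},$$
*and $\bar K$ is a subspace if and only if $\bar I^0=\emptyset$. Moreover, $\bar\Lambda(v)\neq\emptyset$ for all $v\in\bar K$, and*
$$T_{\operatorname{gph}\hat N_\Gamma}(\bar y,\bar y^*)=\{(v,v^*)\mid v\in\bar K,\ \exists\lambda\in\bar\Lambda(v):\ v^*\in H(\lambda)v+\hat N_{\bar K}(v)\}.\tag{4}$$

See [7, Lemma 2 and Theorem 1], Gfrerer and Mordukhovich [6, Proposition 4.3], and, for (4) in this generality, [4] and [9, Theorem 4].

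Every compact semialgebraic set is the projection of a set defined by quadratic equations. We need such equations to satisfy a linear error bound as well.

**Lemma 1.** *Let $X\subset\mathbb R^n$ be nonempty, compact and semialgebraic. Then there are $N\ge n$, $\kappa>0$ and polynomials $p_1,\dots,p_J$ of degree at most two on $\mathbb R^N$ with the following properties. Their common zero set $V$ is compact, the projection $\pi$ onto the first $n$ coordinates maps $V$ onto $X$, and*
$$d(x,V)\le\kappa\max_j|p_j(x)|\quad\text{whenever }d(x,V)\le1.\tag{5}$$

**Proof.** By [3, Theorem 2.7.2], $X$ is a finite union of sets $\{f_1\ge0,\dots,f_r\ge0\}$ with polynomials $f_i$. Each of these is the projection of the compact algebraic set $\{(x,z)\mid f_i(x)=z_i^2,\ i=1,\dots,r\}$.

Let $Z$ be an irreducible compact real algebraic set. Hironaka's theorem [14] provides a projective morphism from a smooth real variety to the variety of $Z$ that is an isomorphism over the nonsingular locus. The real points of the smooth variety form a compact set. Since real projective spaces are affine [3, Theorem 3.4.4], we may regard it as a nonsingular algebraic set. Its image contains all nonsingular points of $Z$, and the singular points form an algebraic set of smaller dimension. By induction on the dimension, $X$ is a finite union of images of compact nonsingular algebraic sets under regular maps.

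Place the graphs of these maps in distinct parallel hyperplanes of a common space, with the values as the first $n$ coordinates. Their union $V'$ is a compact algebraic set that projects onto $X$. It is a disjoint union of nonsingular algebraic sets. Hence, near each of its points, it is the zero set of polynomials from its vanishing ideal whose gradients are linearly independent. Let $\varphi_1,\dots,\varphi_s$ generate this ideal. The inverse function theorem gives
$$d(x,V')\le c\max_i|\varphi_i(x)|$$
near each point of $V'$. By compactness, such an estimate holds on every bounded set.

Now introduce a variable $x_\beta$ for each monomial of degree at least two and at most $\max_i\deg\varphi_i$. Define these variables recursively by quadratic equations $x_\beta=x_{\beta'}x_i$. The $\varphi_i$ become affine in the enlarged variables. Let the $p_j$ be the polynomials in all these equations. Then $V$ is the image of $V'$ under the monomial map.

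On bounded sets, $\max_j|p_j|$ bounds, up to a constant, the deviation of each $x_\beta$ from its monomial. It therefore also bounds the values $|\varphi_i|$ at the original coordinates, and hence the distance of those coordinates from $V'$. The monomial map is Lipschitz on bounded sets, so (5) follows. □

**4. Regular coderivative of $\hat N_\Gamma$.** For $\lambda\in\mathcal E$ define the closed, generally nonconvex cone
$$K_\lambda:=\{v\in\bar K\mid v^TH(\lambda)v\ge v^TH(\mu)v\ \ \forall\mu\in\mathcal E\}.$$

**Theorem 1.** *Let $M$ be metrically subregular at $(\bar y,0)$. Then*
$$\mathcal G=\{(w^*,w)\mid w\in\bar K,\ \ w^*+H(\lambda)w\in K_\lambda^\circ\ \ \forall\lambda\in\mathcal E\}.\tag{6}$$
*Equivalently, $\hat D^*\hat N_\Gamma(\bar y,\bar y^*)(w)$ equals $\bigcap_{\lambda\in\mathcal E}\big(H(\lambda)w+K_\lambda^\circ\big)$ if $-w\in\bar K$, and is empty otherwise.*

**Proof.** We start as in [7, Proposition 4]. By (4), the tangent cone contains $\{0\}\times\bar K^\circ$, and $0\in\hat N_{\bar K}(v)\subset\bar K^\circ$ for $v\in\bar K$. Thus $(w^*,w)\in\mathcal G$ if and only if $w\in\bar K$ and
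$$(w^*+H(\lambda)w)^Tv\le0\qquad\forall v\in\bar K,\ \lambda\in\bar\Lambda(v).\tag{7}$$
For $v\in\bar K$ the linear program defining $\bar\Lambda(v)$ has a solution in $\mathcal E$. So an extreme point $\lambda$ lies in $\bar\Lambda(v)$ exactly when $v\in K_\lambda$. This proves the inclusion $\subset$ in (6).

Conversely, let $(w^*,w)$ belong to the right-hand side of (6), and let $v\in\bar K$, $\lambda\in\bar\Lambda(v)$. Then $\lambda$ is a convex combination of points of $\mathcal E\cap\bar\Lambda(v)$ plus some $\mu\in\mathcal R$ with $v^TH(\mu)v=0$. Since $\bar\Lambda(u)\ne\emptyset$ for all $u\in\bar K$, we have $u^TH(\mu)u\le0$ on $\bar K$. Taking $u=v+sw$ and letting $s\downarrow0$ gives $w^TH(\mu)v\le0$. Hence (7) holds. □

**Example 1.** The estimate of [7] is strict for
$$q(y)=\big(y_1+\tfrac12y_2^2,\ \ y_1+y_2^2-y_2y_3,\ \ y_2\big),\qquad\bar y=0,\quad\bar y^*=(1,0,0);$$
see [7, Example 3]. Here $\bar K=\{0\}\times\mathbb R_-\times\mathbb R$ and $\mathcal E=\{(1,0,0),(0,1,0)\}$. Both cones $K_\lambda$ contain the $v_3$-axis and a point with $v_2<0$. So both polars equal $\mathbb R\times\mathbb R_+\times\{0\}$. The two vectors $H(\lambda)w$ are $(0,w_2,0)$ and $(0,2w_2-w_3,-w_2)$, and (6) becomes
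$$w_1=w_2=w_3^*=0,\qquad w_2^*\ge\max\{0,w_3\}.$$
This is the cone found in [7] by direct calculation. △

We next identify the first-order data that guarantee a polyhedral cone.

**Theorem 2.** *Let MFCQ hold at $\bar y$, and fix $q(\bar y)$, $\nabla q(\bar y)$ and $\bar y^*$. Then $\mathcal G$ is polyhedral for all $C^2$ mappings $q$ with these data if and only if $\bar I^0=\emptyset$, or $\bar\Lambda$ is a singleton, or $\dim\bar K\le2$. In the first case $\mathcal G$ is a subspace.*

**Proof.** If $\bar I^0=\emptyset$, then $\bar K$ is a subspace and $K_\lambda=-K_\lambda$, so (6) defines a subspace. If $\bar\Lambda=\{\lambda\}$, then $K_\lambda=\bar K$. If $\dim\bar K\le2$, the closed convex hull of each $K_\lambda$ is polyhedral. This proves sufficiency.

Suppose that all three conditions fail. Let $L=\operatorname{span}\bar K$, take a unit vector $e\in\operatorname{ri}\bar K$, and put
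$$G=(1+\varepsilon^2)ee^T-I,\qquad Z=\{v\in L\mid v^TGv\ge0,\ e^Tv\ge0\}.$$
For small $\varepsilon>0$ the circular cone $Z$ satisfies $Z\setminus\{0\}\subset\operatorname{ri}\bar K$. Since $\bar K$ is not a subspace, $(-Z)\cap\bar K=\{0\}$. Also, $Z$ is self-dual in $L$ with respect to the bilinear form $G$.

Choose $i$ such that $\lambda_i$ ranges over an interval $[a,b]$ with $a<b$ on the polytope $\bar\Lambda$. Let $\nabla^2q_i(\bar y)=G$, and let all other Hessians vanish. Then $K_\lambda\subset Z$ if $\lambda_i>a$, with equality if $\lambda_i=b$.

Take $u\in\bar K^\circ\setminus L^\perp$ and define $w_0\in L$ by $(b-a)w_0^TGv=-u^Tv$ for all $v\in L$. Then $w_0\in Z\setminus\{0\}\subset\operatorname{ri}\bar K$. For pairs $(u-aGw,w)$, the condition in (6) with $\lambda_i=b$ implies the conditions for the other extreme points. Therefore
$$\{w\mid(u-aGw,w)\in\mathcal G\}=\bar K\cap(w_0-Z).$$
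Near $w_0$ this set is a circular cone of dimension at least three. Thus $\mathcal G$ is not polyhedral. □

All remaining constructions use one model. Let $g_i(v)=\frac12v^TG_iv$, $i=1,\dots,k$, be quadratic forms on a Euclidean space. Let $K=\{v\mid b_j^Tv\le0,\ j=1,\dots,r\}$, where some $v$ satisfies all inequalities strictly; $r=0$ is allowed. We call $g_i$ *active* at $v$ if $g_i(v)=\max_jg_j(v)$, and we set
$$\mathcal Q:=\{(u,w)\mid w\in K,\ \ u^Tv+\nabla g_i(v)w\le0\ \text{ whenever }v\in K\text{ and }g_i\text{ is active at }v\}.\tag{8}$$

**Lemma 2.** *Let $\varepsilon>0$ satisfy $\varepsilon\|G_i\|<1$ for all $i$. For $y=(y_0,v)$ with $y_0\in\mathbb R$, put*
$$q_i(y)=y_0+\tfrac12\|y\|^2+\varepsilon g_i(v)\quad(i\le k),\qquad q_{k+j}(y)=b_j^Tv+\tfrac12\|y\|^2\quad(j\le r),\tag{9}$$
*and let $\bar y=0$, $\bar y^*=(1,0)$. Then $\Gamma$ is an intersection of ellipsoids, MFCQ holds at $\bar y$, $|\mathcal E|=k$ and $|\bar I^0|=r$. Moreover,*
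$$\mathcal G=\big\{\big((\alpha,\varepsilon u-w),(0,w)\big)\mid\alpha\in\mathbb R,\ (u,w)\in\mathcal Q\big\}\cong\mathbb R\times\mathcal Q.$$

**Proof.** All Hessians are positive definite. If $b_j^Tv<0$ for all $j$, then $(-1,v)$ is a Mangasarian–Fromovitz direction. The same $v$ shows that the last $r$ multipliers vanish. So $\bar\Lambda$ is the convex hull of the first $k$ unit vectors, and $\bar K=\{0\}\times K$. For the $i$th unit vector $\lambda$ we have
$$H(\lambda)(0,w)=(0,w+\varepsilon G_iw),\qquad K_\lambda=\{0\}\times\{v\in K\mid g_i\text{ is active at }v\}.$$
Now apply (6). □

We come to the main result.

**Theorem 3.** *For a cone $D$ in a Euclidean space, the following are equivalent.*

(a) *$D$ is closed, convex and semialgebraic, and contains a line.*

(b) *$D\cong\hat N_{\operatorname{gph}\hat N_\Gamma}(\bar y,\bar y^*)$ for some $C^2$ system (1) and some $(\bar y,\bar y^*)\in\operatorname{gph}\hat N_\Gamma$ such that $\bar y^*\ne0$ and $M$ is metrically subregular at $(\bar y,0)$.*

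(c) *Statement (b) holds with strongly convex quadratic functions $q_i$ that satisfy MFCQ at $\bar y$, and with $|\bar I^0|\le1$.*

**Proof.** Clearly (c) implies (b). Under (b), formula (6) shows that $\mathcal G$ is closed, convex and semialgebraic. It contains $\pm(\bar y^*,0)$ because $\bar K\subset\{\bar y^*\}^\perp$. This gives (a).

To prove that (a) implies (c), we write the pointed part of $D$ as the epigraph of the support function of a convex body $X$. We then construct quadratic forms whose slopes along a certain subspace, taken where the forms are active, fill out exactly $X$.

*Step 1: Reduction.* Write $D\cong\mathbb R\times\mathbb R^\nu\times D_0$ with $D_0$ pointed. By Lemma 2 it suffices to find data with $r\le1$ and $\mathcal Q\cong\mathbb R^\nu\times D_0$. If $D_0=\{0\}$, take the zero form on $K=\mathbb R^\nu$.

Adding $\nu$ free variables on which the forms do not depend multiplies $\mathcal Q$ by $\{0\}\times\mathbb R^\nu$. So we may assume that $\nu=0$ and that $D_0$ has nonempty interior in $\mathbb R\times\mathbb R^n$.

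Choose coordinates $(\rho,\omega)$ such that $(1,0)\in\operatorname{int}D_0$ and $\rho>0$ on $D_0\setminus\{0\}$. Then
$$D_0=\{(\rho,\omega)\mid\rho\ge\sigma_X(\omega)\},\qquad X:=\{\zeta\mid\zeta^T\omega\le1\text{ whenever }(1,\omega)\in D_0\}.$$
The set $X$ is compact, convex and semialgebraic, and $\eta\mathbb B\subset X$ for some $\eta>0$. By convexity,
$$(1-\theta)X+\theta\eta\mathbb B\subset X\qquad\forall\theta\in[0,1].\tag{10}$$

*Step 2: The forms.* Apply Lemma 1 to $X$. After adding the polynomials $-p_j$ to the family, we have $\max_jp_j=\max_j|p_j|$. After scaling them and enlarging $\kappa$, we may assume that $\|\nabla p_j\|\le\frac14$ on $V$ and $\|\nabla^2p_j\|\le\frac14$. Put
$$\delta:=\min\Big\{\frac14,\ \frac\eta{96},\ \frac\eta{8(\kappa+1)}\Big\},$$
and choose a finite set $A\subset V$ with $V\subset A+\delta\mathbb B$.

For $a\in A$ let
$$P_j^a(t,\xi):=t\,\nabla p_j(a)\xi+\tfrac\delta2\,\xi^T\nabla^2p_j\,\xi.$$
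Since $p_j(a)=0$, we have
$$P_j^a(1,\xi)=\frac{p_j(a+\delta\xi)}\delta,\qquad|P_j^a(t,\xi)|\le\frac{t^2+\|\xi\|^2}4,\qquad\|\nabla_\xi P_j^a(1,\xi)\|\le\frac{1+\|\xi\|}4.\tag{11}$$

The variables are $v=\big(t,z,(\xi^a,s^a)_{a\in A}\big)$, with $t,z,s^a\in\mathbb R$ and $\xi^a\in\mathbb R^N$. We take $K=\{v\mid t\ge0\}$ and denote the first two unit vectors by $e_t,e_z$. Define an injective linear mapping by
$$w(\omega):=\Big(0,\,0,\,\big(-\delta\pi^T\omega,\ \tfrac18(\pi a)^T\omega\big)_{a\in A}\Big),\qquad\omega\in\mathbb R^n,$$
and let $W$ be its range.

For each $a\in A$ we introduce the following forms in $(t,\xi,s)=(t,\xi^a,s^a)$:
$$g_\flat^a=5ts,\qquad g_0^a=\tfrac12\big(t^2-\|\xi\|^2-s^2\big)+8ts,\qquad g_j^a=g_0^a+P_j^a(t,\xi)-ts\quad(j\ge1).$$
In addition, for each $c$ in a basis of $(W+\mathbb Re_z)^\perp$, we take the two forms $g_c^\pm=\pm z\,c^Tv$. We shall prove that
$$\mathcal Q=\{(-\rho e_t,\,w(\omega))\mid\rho\ge\sigma_X(\omega)\}.\tag{12}$$
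This gives $\mathcal Q\cong D_0$.

*Step 3: Active slopes lie in $X$.* Let a form $g$ be active at a point $v$ with $t=1$. Write $\nabla g(v)w(\omega)=\zeta^T\omega$. We claim that $\zeta\in X$.

For $g_c^\pm$ we have $\zeta=0$, and for $g_\flat^a$ we have $\zeta=\frac58\pi a$. Both lie in $X$.

Let $g=g_j^a$ with $j\ge1$. From $g_j^a\ge g_\flat^a$ and (11) we obtain
$$\tfrac12\|\xi\|^2+(s-2)^2\le\tfrac{11}2.$$
Hence $\|\xi\|\le4$ and $\theta:=(s+1)/8\in[\frac1{16},1]$. Differentiation gives
$$\zeta=(1-\theta)\pi a+\delta\pi\big(\xi-\nabla_\xi P_j^a(1,\xi)^T\big).$$
The last term has norm at most $6\delta\le\eta/16\le\theta\eta$. So $\zeta\in X$ by (10).

Let $g=g_0^a$. The inequalities $g_0^a\ge g_\flat^a$ and $g_0^a\ge g_j^a$ give
$$\|\xi\|^2+(s-3)^2\le10,\qquad s\ge\max_j|P_j^a(1,\xi)|.$$
Hence $\|\xi\|\le4$ and $\theta:=s/8\in[0,1]$. Put $x=a+\delta\xi$ and let $x'$ be a point of $V$ nearest to $x$. Since $\|x-a\|\le4\delta\le1$, relations (5) and (11) yield
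$$\|x-x'\|\le\kappa\delta s=8\kappa\delta\theta,\qquad\|x'-a\|\le8\delta.$$
Now
$$\zeta=\pi x-\theta\pi a=(1-\theta)\pi x'+\pi\big((x-x')+\theta(x'-a)\big).$$
The last term has norm at most $8(\kappa+1)\delta\theta\le\theta\eta$. Again $\zeta\in X$ by (10).

*Step 4: The inclusion $\supset$ in (12).* Let $\rho\ge\sigma_X(\omega)$, and note that $w(\omega)\in K$. For points with $t>0$ the inequality in (8) follows from Step 3 by homogeneity.

If $t=0$, then $g_\flat^a=0$, while $g_j^a\le-\frac14\big(\|\xi^a\|^2+(s^a)^2\big)$ for all $j\ge0$. So $g_j^a$ can be active only when $(t,\xi^a,s^a)=0$, and there its gradient vanishes. The derivatives of $g_\flat^a$ and $g_c^\pm$ in the direction $w(\omega)$ also vanish when $t=0$. The inequality in (8) therefore holds with equality.

*Step 5: The inclusion $\subset$ in (12).* Let $(u,w)\in\mathcal Q$. If $t=0$, then $v$ and $-v$ both lie in $K$ and have the same active forms. Thus
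$$u^Tv+\nabla g(v)w=0\quad\text{whenever }t=0\text{ and }g\text{ is active at }v.\tag{13}$$

At $v=e_z$ all forms vanish, so all are active. Applying (13) to $g_\flat^a$ gives $u^Te_z=0$. Applying it to $g_c^+$ then gives $c^Tw=0$. Hence $w=w(\omega)+\beta e_z$ for some $\omega$ and $\beta$.

At every $v$ with $t=z=0$, the forms $g_\flat^a$ and $g_c^\pm$ are active. The first gives $u^Tv=0$, so $u=-\rho e_t$ for some $\rho$. The others give $\beta\,c^Tv=0$. The subspace $\{t=z=0\}$ has dimension at least $N+1>\dim W$, so it contains a vector outside $W+\mathbb Re_z$. Therefore $\beta=0$.

Finally, let $x\in V$ and choose $a\in A$ with $\|x-a\|\le\delta$. Consider the point $v$ with
$$t=1,\quad z=0,\quad(\xi^a,s^a)=\big((x-a)/\delta,\,0\big),\quad(\xi^{a'},s^{a'})=(0,-1)\quad(a'\ne a).$$
At this point $g_j^a=g_0^a\ge0$ and $g_\flat^a=g_c^\pm=0$. The forms belonging to $a'\ne a$ take the values $-5$, $-8$ and $-7$. So $g_0^a$ is active, and its slope is $\zeta=\pi x$. By (8), $\rho\ge(\pi x)^T\omega$. Since $\pi(V)=X$, we conclude that $\rho\ge\sigma_X(\omega)$. This proves (12). □

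**Remark 1.** The number $\varepsilon$ in (9) may be arbitrarily small. So each ellipsoid in (c) can be taken as close as desired to one of two unit balls. The case $\bar y^*=0$ needs no classification: there $\mathcal E=\{0\}$, and (6) gives $\mathcal G=\bar K^\circ\times\bar K$.

Theorem 3 uses many extreme multipliers. With only two, a finite conic description still exists, although it may have to be long.

**Theorem 4.** *If $M$ is metrically subregular at $(\bar y,0)$ and $|\mathcal E|\le2$, then $\mathcal G$ has a second-order cone representation. On the other hand, for all large $n$ there is a system (9) with $|\mathcal E|=2$ and $m,l=O(n^2)$ for which every semidefinite representation of $\mathcal G$ has order at least $2^{n^\alpha}$, with $\alpha$ from Proposition 1(d).*

**Proof.** If $|\mathcal E|\le2$, then $K_\lambda\cap[-1,1]^m$ is cut out of a polytope by at most one quadratic inequality. A bounded slack variable turns this inequality into an equation. By Proposition 1(c), the convex hull of this set has a representation with block size two. The same then holds for its polar $K_\lambda^\circ$, and by (6) for $\mathcal G$.

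For the lower bound we use the concave penalty for binary variables of Raghavachari [20]. Let $P$ be the polytope of all $x\in[0,1]^{n\times n}$ with
$$x_{ii}+x_{jj}-1\le x_{ij}\le\min\{x_{ii},x_{jj}\}\qquad(i\ne j).$$
Its integer points are the matrices $bb^T$ with $b\in\{0,1\}^n$. The point with $x_{ii}=\frac12$ and $x_{ij}=\frac14$ satisfies all inequalities strictly. Apply Lemma 2 with
$$K=\{(t,x,s)\mid t,s\ge0,\ x\in tP\},\qquad g_1=0,\qquad g_2=\sum_{i,j}x_{ij}(t-x_{ij})-st.$$

For $(u,w)\in\mathcal Q$, write $(-\rho,\omega)$ for the $(t,x)$-part of $u$. Since $g_1$ is active at every point $(1,bb^T,0)$, the inequality $\langle\omega,x\rangle\le\rho$ is valid for all matrices $bb^T$.

Conversely, given such a valid inequality, put $u=(-\rho,\omega,-\tau)$ and $w=(0,0,\tau)$ with $\tau>0$ large. We check (8).

- If $t=0$, the condition reads $-\tau s\le0$.
- If $t=1$ and $g_2$ is active, it reads $\langle\omega,x\rangle-\rho-\tau s-\tau\le0$, which holds for large $\tau$.
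- If $t=1$ and $g_1$ is active, it suffices that $\langle\omega,x\rangle-\rho-\tau\sum_{i,j}x_{ij}(1-x_{ij})\le0$ on $P$. This function is convex, and for large $\tau$ it is nonpositive at every vertex of $P$.

Thus the cone in Proposition 1(d) is a linear image of $\mathcal G$. Since this cone contains no line, the image has a representation of no larger order, and the bound follows. □

**5. Regular coderivative of the solution map.** From now on we take $F(x,y)=y-x$ in (3), with convex functions $q_i$ and a convex polyhedron $C$. Then $\tilde S$ is the restriction to $C$ of the Euclidean projection $\Pi_\Gamma$. Let $\bar x=\bar y+\bar y^*\in C$.

**Lemma 3.** *If $M$ is metrically subregular at $(\bar y,0)$, then*
$$T_{\operatorname{gph}\tilde S}(\bar x,\bar y)=\{(h,v)\mid h\in T_C(\bar x),\ (v,h-v)\in T_{\operatorname{gph}\hat N_\Gamma}(\bar y,\bar y^*)\}.\tag{14}$$

**Proof.** The inclusion $\subset$ follows from the definitions. By (4), every pair $(v,v^*)$ in the last tangent cone satisfies $v^*\in\partial\psi(v)$, where $\psi$ is the convex function equal to $\frac12\max_{\lambda\in\bar\Lambda}v^TH(\lambda)v$ on $\bar K$ and to $+\infty$ elsewhere. So each $h$ admits at most one $v$ on the right-hand side of (14).

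For $h\in T_C(\bar x)$ we have $\bar x+th\in C$ for small $t>0$. The quotients $(\Pi_\Gamma(\bar x+th)-\bar y)/t$ are bounded and thus have a cluster point. So $h$ admits at least one $v$ on the left-hand side. □

If $C=\mathbb R^m$, then (14) gives
$$(x^*,y^*)\in\hat N_{\operatorname{gph}\tilde S}(\bar x,\bar y)\iff(x^*+y^*,\,x^*)\in\mathcal G.\tag{15}$$
Hence Theorem 3 transfers to solution maps.

**Corollary 1.** *Every closed convex semialgebraic cone that contains a line is isomorphic to a regular normal cone to the graph of the projection onto a finite intersection of ellipsoids with nonempty interior.*

Gfrerer and Outrata [7, Theorem 5] reduce $\hat N_{\operatorname{gph}\tilde S}$ to $\mathcal G$ under a nondegeneracy condition. In our setting, if the multiplier is unique, then (14) is a finite union of polyhedral cones, and $\hat N_{\operatorname{gph}\tilde S}(\bar x,\bar y)$ is polyhedral even without that condition. If both uniqueness and nondegeneracy are dropped, very few constraints produce complicated cones.

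**Theorem 5.** *Let $d\in\{1,2\}$ and $k\in\mathbb N$. There are an intersection $\Gamma$ of $d+1$ ellipsoids satisfying MFCQ, a convex polyhedron $C$ and a point $(\bar x,\bar y)\in\operatorname{gph}\tilde S$ such that the intersection of $\hat N_{\operatorname{gph}\tilde S}(\bar x,\bar y)$ with a suitable subspace is isomorphic to $\mathcal P_{d,k}$.*

*In particular, for two ellipsoids no fixed block size suffices to represent all these cones. For three ellipsoids such a cone may have no semidefinite representation at all.*

**Proof.** Let $B_1,\dots,B_d$ be symmetric matrices and $b$ a vector, to be chosen below. Apply Lemma 2 with $r=0$ to the $d+1$ forms
$$0\qquad\text{and}\qquad g_i(\xi,z)=\tfrac12\xi^TB_i\xi+z_1^iz_2^i\quad(i=1,\dots,d),$$
where $z=(z^1,\dots,z^d)\in(\mathbb R^2)^d$. The multipliers of $g_1,\dots,g_d$ range over $\Delta_d$. The matrix $B(\lambda):=2I+\varepsilon\sum_i\lambda_iB_i$ is positive definite for $\lambda\in\Delta_d$. Put
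$$\bar x=(1,0,0),\qquad C=\{(1,tb,z)\mid t\ge0,\ z\in\mathbb R^{2d}\}.$$

Let $(h,v)$ be tangent to $\operatorname{gph}\tilde S$, with $v=(0,\xi,z)$. By (4) and (14), $B(\lambda)\xi=tb$ for some $\lambda\in\Delta_d$ and $t\ge0$.

Conversely, take any such $\lambda$ and $t$, put $\xi=tB(\lambda)^{-1}b$, and choose $z$ so that $g_i(\xi,z)=0$ for all $i$. Then all forms are active, so $\bar\Lambda(v)=\bar\Lambda$. Let $\tilde\lambda\in\bar\Lambda$ be the multiplier corresponding to $\lambda$. The vector $h=v+H(\tilde\lambda)v$ lies in $T_C(\bar x)$, and $(h,v)$ is tangent. Consequently,
$$\big(0,(0,c,0)\big)\in\hat N_{\operatorname{gph}\tilde S}(\bar x,\bar y)\iff c^TB(\lambda)^{-1}b\le0\quad\forall\lambda\in\Delta_d.\tag{16}$$

Let $d=2$ and consider the path with vertices $-k,\dots,k$. Let $E_1$ and $E_2$ be the adjacency matrices of its edges to the left and to the right of $0$, respectively. Put $T(\lambda)=2I+\varepsilon(\lambda_1E_1+\lambda_2E_2)$. The cofactor formula for a tridiagonal matrix gives
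$$\big(T(\lambda)^{-1}\big)_{j,-i}=\frac{(-\varepsilon\lambda_1)^iU_{k-i}(\lambda_1)\,(-\varepsilon\lambda_2)^jU_{k-j}(\lambda_2)}{\det T(\lambda)},\qquad0\le i,j\le k.$$
Here $U_r(\tau)$ is the determinant of the tridiagonal matrix of order $r$ with diagonal entries $2$ and off-diagonal entries $\varepsilon\tau$, and $U_0=1$. We have $\deg U_r\le r$ and $U_r(0)\ne0$. Hence the polynomials $\tau^iU_{k-i}(\tau)$, $0\le i\le k$, form a basis of the polynomials of degree at most $k$.

Let $B_1$ and $B_2$ consist of $k+1$ diagonal copies of $E_1$ and $E_2$. Let $b$ stack the unit vectors of the vertices $0,-1,\dots,-k$. Then there is an injective linear mapping $p\mapsto c(p)$ on the polynomials of degree at most $k$ such that
$$c(p)^TB(\lambda)^{-1}b=-\frac{p(\lambda)}{\det T(\lambda)}.$$
The denominator is positive on $\Delta_2$, so (16) proves the first assertion.

For $d=1$ use the path $-k,\dots,0$ and take $j=0$. The remaining assertions follow from Proposition 1(a) and (b). □

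**6. Applications.** Consider the MPEC
$$\min f(x,y)\quad\text{subject to}\quad0\in y-x+\hat N_\Gamma(y),\quad x\in C,\tag{17}$$
with $f$ continuously differentiable. A feasible point is *B-stationary* if
$$0\in\nabla f(\bar x,\bar y)^T+\hat N_{\operatorname{gph}\tilde S}(\bar x,\bar y).$$
For $C=\mathbb R^m$, relation (15) shows that this is the same as *S-stationarity* in the sense of [7, Theorem 8].

**6.1. Multiplier rules.** The following notion allows any finite number of multipliers, conic constraints and case distinctions.

**Definition 2.** A *finite multiplier rule* at $(\bar x,\bar y)$ is a condition built by finitely many conjunctions and disjunctions from statements
$$\exists u:\ A(\nabla f(\bar x,\bar y),u)\succeq0.$$
The affine mappings $A$ may depend in any way on the constraints and on $(\bar x,\bar y)$, but not on $f$.

Examples are S-, M- and C-stationarity of the Karush–Kuhn–Tucker reformulation, required at one or at all of finitely many prescribed lower-level multipliers. Conditions in which a direction and a lower-level multiplier are selected from a continuum depending on $f$, as in [10], need not be of this type.

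**Theorem 6.** *In each of the following two classes there are constraints in (17) satisfying MFCQ at the lower level, and a feasible point, at which no finite multiplier rule is equivalent to B-stationarity for all $f$.*

(a) *$C=\mathbb R^m$, and $\Gamma$ is an intersection of ellipsoids with one weakly active constraint.*

(b) *$C$ is a convex polyhedron, and $\Gamma$ is an intersection of three ellipsoids.*

*At these points, every finite multiplier rule that is necessary for local optimality for all $C^1$ objectives is also satisfied by a linear objective that has a tangent direction of strict descent.*

**Proof.** The gradients that satisfy a finite multiplier rule form a finite union of representable sets. If the rule is equivalent to B-stationarity, this union is the convex cone $-\hat N_{\operatorname{gph}\tilde S}(\bar x,\bar y)$. It then equals its convex hull and is representable.

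For (a), apply Theorem 3 to $D=\mathbb R\times\mathcal P_{2,6}$ and use (15) and Proposition 1(a). For (b), use Theorem 5.

By [21, Theorem 6.11], each element of $-\hat N_{\operatorname{gph}\tilde S}(\bar x,\bar y)$ is the gradient of a $C^1$ function that attains its minimum over $\operatorname{gph}\tilde S$ at $(\bar x,\bar y)$. So a necessary rule accepts this whole cone. By the first part it also accepts a vector outside the cone, which proves the last assertion. □

**6.2. Complexity of S-stationarity.** The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial systems with integer coefficients. The complements of these problems form the class $\forall\mathbb R$, which contains coNP.

Deciding whether integer quadratic forms $\phi_1,\dots,\phi_k$ are simultaneously negative at some point is $\exists\mathbb R$-hard. Indeed, realizability of a simple planar order type is $\exists\mathbb R$-complete (Mnëv [17], Shor [24]; see Matoušek [16]). It asks for points $a_i\in\mathbb R^2$ that give prescribed strict signs to the quadratic forms $\det(a_j-a_i,a_k-a_i)$.

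**Theorem 7.** *Consider (17) with $C=\mathbb R^m$, a rational linear objective, rational strongly convex quadratic functions $q_i$, and a rational feasible point at which the lower-level constraints satisfy MFCQ. Deciding whether this point is S-stationary is $\forall\mathbb R$-complete, even if $\bar I^0=\emptyset$. If the lower-level multiplier is unique, the question can be decided in polynomial time.*

**Proof.** By (15), the question is equivalent to deciding whether a given pair $(w^*,w)$ belongs to $\mathcal G$. If $\bar\Lambda=\{\lambda\}$, then (6) reduces this to linear programming.

In general, nonmembership means that $w\notin\bar K$ or that (7) fails for some $v$ and $\lambda$. By linear programming duality, $\lambda\in\bar\Lambda$ belongs to $\bar\Lambda(v)$ if and only if some $z$ satisfies
$$\nabla q_i(\bar y)z+v^T\nabla^2q_i(\bar y)v\le0\qquad(i\in\bar I),$$
with equality whenever $\lambda_i>0$. So nonmembership is expressed by an existential sentence of polynomial length.

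For hardness, apply Lemma 2 with $r=0$ to the forms $\phi_1(\xi),\dots,\phi_k(\xi)$ and $-\frac12s^2$ in the variables $(\xi,s)$. Choose a rational $\varepsilon$ of polynomial length. Take $u=0$ and $w=(0,1)$. The derivative of each $\phi_j$ in the direction $w$ is zero, and that of the last form is $-s$. Hence $(u,w)\notin\mathcal Q$ if and only if there are $\xi$ and $s<0$ with
$$\phi_j(\xi)\le-\tfrac12s^2\qquad\text{for all }j.$$
This holds exactly when the $\phi_j$ are simultaneously negative at some point. □

Hardness of *local optimality* is classical already for quadratic programs (Pardalos and Schnitger [19]). Theorem 7 concerns a first-order condition, for a problem with a strongly convex lower level and no upper-level constraints.

**7. Conclusion.** Under metric subregularity, the regular coderivative of $\hat N_\Gamma$ is determined by the first and second derivatives of the constraints through (6). For $\bar y^*\ne0$ and up to isomorphism, its graph is subject to no restriction other than being a closed convex semialgebraic cone that contains a line. The hypotheses behind the known polyhedral formulas therefore cannot simply be removed, and neither convexity of the constraints nor MFCQ can replace them.

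Two thresholds are not determined here. The cone $\mathcal G$ is always representable when $|\mathcal E|\le2$, and it fails to be so for some finite value of $|\mathcal E|$; we do not know the least such value. For solution maps with parameter constraints, Theorem 5 excludes a uniform block size for two ellipsoids, but it leaves open whether some semidefinite representation always exists in that case.
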